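\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Dist}{\mathtt{Dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rt}{\mathrm{root}}

\title{Learning for Monotone Stochastic Optimization\\ without Independence or Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximation algorithms for problems such as prophet inequality, Pandora's box and stochastic knapsack can be turned into online learning algorithms with $\sqrt T$ regret. The known reductions need inputs that are independent across items and identically distributed over time. \emph{What can be guaranteed when neither assumption holds?} We let an adversary choose the law of each probed item after seeing the entire history and the learner's current policy. A product distribution is a \emph{floor} if all these laws stochastically dominate its marginals. For every problem in which a good outcome may be treated as a worse one, we convert any $\alpha$-approximation algorithm into a polynomial-time learner that earns $\alpha$ times the optimal value of the best floor, which it is not told. With $n$ items and $k$ outcomes per item, the regret is $\Ot(\min\{n\sqrt{kT},\sqrt{nkT}+n^3k^2\})$, and the term $\sqrt{nkT}$ is optimal. The bound holds under semi-bandit, censored and binary feedback. We also characterize the problems for which the optimal value of the floor can be learned. Optimistic algorithms incur regret $\Omega(T^{2/3})$ in this setting. Our algorithm deliberately undershoots its confidence bounds and is optimistic only on average over time.
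\end{abstract}

\section{Introduction}

In adaptive stochastic optimization, a policy uncovers random parameters one at a time and uses what it has seen to choose its next step. Good policies are known for many such problems when the parameters are independent and their distributions are given. Agarwal, Ghuge, Nagarajan and Zhuo~\cite{AGNZ} showed that the distributions need not be given. If the optimal value is monotone under stochastic dominance, then any approximation algorithm yields a learner with $\sqrt T$ regret over $T$ periods, although only the probed parameters are observed. Their theorem and its recent sharpenings~\cite{HG,ZN,HKS} keep the rest of the classical model: the periods are independent draws from one product distribution. The goal of this paper is to remove that assumption. Three examples show what it excludes.

\medskip\noindent{\bf Revenue management with surges.} The demand in each fare class has an independent baseline. Holidays and the decisions of competitors add further demand, which is correlated across classes and days, follows no known model, and may react to the seller's booking limits.

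\medskip\noindent{\bf Pandora's box with unreliable boxes.} Some boxes contain independent rewards. The others are filled by a party who watches the search and may try to mislead it. The searcher does not know which boxes are which.

\medskip\noindent{\bf Stochastic matching with dependent edges.} Whether an edge is present depends on the other edges and on earlier periods. All that can be said is that its conditional probability stays in some unknown interval.

\medskip
In each example the input is at least as favorable as some unknown product distribution. Since the problem is monotone, one would hope to do at least as well as on that distribution. Algorithms that estimate marginals do not. Suppose that one policy earns the product $x_1x_2$ of two bits, and another earns $1/8$ for sure. If $x_1$ is a fair coin and $x_2=1-x_1$, then the samples of each item are those of a fair coin. With high probability the algorithm of \cite{AGNZ} plays the first policy throughout and earns nothing. Nor can one aim for the best policy in hindsight: on adversarial inputs this forces linear regret already for prophet inequality~\cite{GKSW}. Agarwal et al.\ ask for algorithms for structured dynamic environments, and suggest distributional robustness as a possible route.

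Our main result shows that dominance alone is enough. It is a black-box reduction that preserves the offline approximation ratio, applies to every application in \cite{AGNZ} when supports are finite, and has optimal regret for large $T$. The regret does not depend on how correlated the items are or on how quickly their laws change.

\subsection{Problem Setup}

\paragraph{Stochastic optimization.} We use the offline model of \cite{AGNZ}. There are $n\ge2$ items. Each has outcomes in $K=\{0,\dots,k-1\}$, where $k\ge2$, numbered from least to most favorable. A \emph{policy} $\sigma$ is a decision tree. An internal node $h$ probes an item $i(h)$ and has a child $(h,x)$ for each $x\in K$. No item is probed twice on a path. Each leaf $\ell$ has a known reward $f(\ell)\in[0,1]$. For other reward ranges our bounds scale with the range, and minimization is treated in \S\ref{sec:min}.

A problem is a finite set of feasible policies. For a product distribution $\bD=(\bD_i)_{i\le n}$, let $f(\sigma|\bD)$ be the expected reward of $\sigma$, and let $\OPT(\bD)=\max_\sigma f(\sigma|\bD)$. An $\alpha$-approximation algorithm maps $\bD$ to a policy with $f(\sigma|\bD)\ge\alpha\,\OPT(\bD)$, where both the algorithm and the policy run in polynomial time.

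\paragraph{The online setting.} In each period $t=1,\dots,T$ the learner runs a feasible policy $\sigma^t$, observes the outcomes of the probed items, and collects the reward $f^t$. The outcomes come from an \emph{environment}. At each probe, the environment picks a law on $K$ and the outcome is drawn from it. This law may depend on all earlier outcomes, including those of the current period, on the tree $\sigma^t$, and on every coin that the learner has tossed.

\begin{definition}[Floor]
A product distribution $\bD$ is a \emph{floor} of the environment if every law that the environment picks for item $i$ stochastically dominates $\bD_i$.
\end{definition}

Equivalently, each probe draws a fresh $y\sim\bD_i$, and an adversary who sees $y$ replaces it by any $x\ge y$. Every environment has a floor, for example the point mass at zero. The learner is told nothing about the floors. Its $\alpha$-regret against a floor $\bD$ is
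\[
\alpha\text{-}R(T)=\alpha\, T\cdot\OPT(\bD)-\sum_{t=1}^T f^t .
\]
If the environment always draws from $\bD$, we recover the model and the benchmark of \cite{AGNZ}. In particular, no benchmark above $\OPT(\bD)$ can be guaranteed from the floor alone.

\subsection{Main Result and Techniques}

Fix a policy $\sigma$. For each internal node $h$, let $\pi_h:K\to K$ be a non-decreasing map with $\pi_h(x)\le x$, which depends only on the subtree rooted at $h$. Let $\sigma^\pi$ be the procedure that simulates $\sigma$, but on seeing $x$ at node $h$ moves to the child $(h,\pi_h(x))$. It may omit a probe if the continuation does not depend on the outcome.

\begin{definition}[Free disposal]
A problem has \emph{free disposal} if, for every feasible $\sigma$ and every such $\pi$, the procedure $\sigma^\pi$ can be carried out by a feasible policy that earns at least the reward of the simulated leaf.
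\end{definition}

For example, a knapsack policy can always pretend that an item was larger than it really was. Throughout, $\delta\in(0,1)$ is a failure probability, and
\[
L=\lceil\ln(2nkT/\delta)\rceil,\qquad B=\min\{\,n\sqrt{kT},\ \sqrt{nkT}+n^3k^2\,\}.
\]

\begin{theorem}\label{thm:main}
Consider a problem with free disposal and an $\alpha$-approximation algorithm. There is a polynomial-time learner such that, for every environment and every floor of it, $\alpha\text{-}R(T)=O(L^4B)$ with probability at least $1-\delta$.
\end{theorem}

Up to logarithms, the first term of $B$ is the bound that \cite{AGNZ} prove for i.i.d.\ inputs. For $T\ge n^5k^3$ the regret is $\Ot(\sqrt{nkT})$, which is optimal by Theorem~\ref{thm:lower} below.

\medskip\noindent{\bf Technical Overview.} There is no true distribution to estimate, so the usual comparison between an estimate and the truth is unavailable. The proof replaces it by three steps.

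First, we attach to the offline policy a \emph{certificate}: a lower bound on its value-to-go that is monotone in each new outcome. Under free disposal, any policy can be given a certificate by simulation, at negligible loss.

Second, we use the certificate to bet against our own model $\bE^t$. For every item $i$ and threshold $j$ we keep a score, which grows when the event $\{x_i\ge j\}$ is rarer than predicted at the nodes where it matters. On every sample path, the gap between the predicted and the realized reward is bounded by the growth of the scores. A large score shows that the floor gives this event low probability. We then lower a \emph{cap}, which is an upper confidence bound on that probability.

Third, we must choose $\bE^t$. It is tempting to use the caps. But the adversary can let the laws decline slowly, so that the caps always lag behind and are refuted again and again, at a total cost of $T^{2/3}$. We place $\bE^t$ \emph{below} the caps, by a margin that grows with the distance the caps have recently fallen. The steps then grow geometrically, so there are few refutations. The price is that $\bE^t$ may fall below the floor. Our key inequality compares the current caps $\bU$ with the caps $\bA$ at the start of the current epoch:
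\[
\OPT(\bU)-\OPT(\bE^t)\ \le\ \tfrac12\big(\OPT(\bA)-\OPT(\bU)\big)+\tfrac1T .
\]
Thus undershooting is costly only if the earlier caps were worth much more than the floor. Since epochs double in length, the surplus of each epoch pays for the deficit of the next, and $\sum_t\OPT(\bE^t)\ge T\cdot\OPT(\bD)-1$. This inequality concerns only $\OPT$, which the learner never computes. That is why an arbitrary approximation algorithm can be used.

\subsection{Additional Results and Applications}

Free disposal serves to make an arbitrary algorithm robust. If running time is ignored, we can say exactly when learning is possible.

\begin{definition}[Robust monotonicity]
A problem is \emph{robustly monotone} if for every $\bD$ some policy has expected reward at least $\OPT(\bD)$ in every environment with floor $\bD$.
\end{definition}

\begin{theorem}\label{thm:char}
If a problem is robustly monotone, then some learner achieves the bound of Theorem~\ref{thm:main} with $\alpha=1$. Otherwise there is a floor against which every learner has expected $1$-regret $\Omega(T)$, even if it knows this floor.
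\end{theorem}

Monotonicity of $\OPT$, the hypothesis of \cite{AGNZ}, does not imply robust monotonicity; see Appendix~\ref{app:lower}. That appendix also proves the following limits on the rate, the method and the model.

\begin{theorem}\label{thm:lower}
Each of the following lower bounds on expected $1$-regret holds for some problem with free disposal.
\begin{enumerate}
\item[(a)] If $T\ge nk^3$, every learner has regret $\Omega(\sqrt{nkT})$.
\item[(b)] If $T\ge8$ is a power of $8$, every optimistic learner has regret $\Omega(T^{2/3})$, with $k=2$ and $n=O(\log T)$.
\item[(c)] Suppose that the adversary sees all of the period's draws from the floor before raising any of them. Then every learner has regret $\Omega(T)$ for $T$ up to $2^{\Omega(n)}$, with $k=2$.
\item[(d)] If outcomes are real numbers and there may be infinitely many policies, every learner has regret $T$, with $n=2$.
\end{enumerate}
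\end{theorem}

Censored and binary feedback need no separate treatment, because they are special cases of our adversary (\S\ref{sec:feedback}). Even for i.i.d.\ inputs, this improves the bound $\Ot(nk\sqrt{kT})$ of \cite{AGNZ} for censored feedback and, for large $T$, their bound $\Ot(n\sqrt{kT})$ for binary feedback. Applications appear in \S\ref{sec:apps}.

\subsection{Related Work}

For i.i.d.\ product inputs, Liu et al.~\cite{LCWLR} obtained regret $\Ot(\sqrt{nT})$ for prophet inequality and Pandora's box. Hu and Ghuge~\cite{HG} and Zhuo and Nagarajan~\cite{ZN} extended this rate to problems that are strongly monotone in the sense of \cite{GHTZ}. The rate $\Ot(\sqrt{nkT})$ holds for all monotone problems~\cite{ZN,HKS}, and Harada, Kawase and Sumita~\cite{HKS} remove monotonicity by an optimistic dynamic program. All these algorithms build confidence sets from i.i.d.\ samples. Theorem~\ref{thm:lower}(a) shows that the factor $\sqrt k$, which they avoid under strong monotonicity, is necessary against an adversary.

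Adversaries that may only help come from semi-random graph models~\cite{BS,FK}. Prophet inequalities with adversarially increased values were studied in \cite{ISW,AGMS}, for one period and known distributions. For a known floor, our model is a rectangular robust Markov decision process, and certificates are subsolutions of the robust Bellman equation~\cite{Iyengar,NG}.

The closest learning model is that of Kosoy~\cite{Kosoy} and Appel and Kosoy~\cite{AK}. There, nature picks laws adaptively from an unknown convex set, and regret is measured against the maximin value. Our setting is an instance of theirs. The general algorithm of \cite{AK} is not computationally efficient; see \cite{KP} on tractability. For tabular models, Tian et al.~\cite{TWYS} proved regret $T^{2/3}$, which was improved to $\sqrt T$ in \cite{AK}; see also the recent work of Liu et al.~\cite{LLRZ}. Tabular bounds grow with the number of states, which here is exponential in $n$.

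Several of our tools have precedents. Checking a forecast by betting against it is the method of \cite{VTS,AK}. Summing variances along a trajectory is standard in reinforcement learning~\cite{AOM} and is used in \cite{HG,HKS}. Our certificates combine one step of rollout~\cite{BC} with the simulation argument by which \cite{AGNZ} prove that knapsack is monotone. Spending an accumulated surplus appears, for another purpose, in conservative bandits~\cite{WSLS}. To our knowledge, the undershooting rule and the extrapolation inequality are new.

\subsection{Preliminaries}

A \emph{coordinate} is a pair $c=(i,j)$ with $1\le i\le n$ and $1\le j\le k-1$. The \emph{tails} of a product distribution $\bP$ are $\bP[i,j]=\Pr_{x\sim\bP_i}[x\ge j]$. We write $\bP\preceq\bU$ if $\bP[c]\le\bU[c]$ for all $c$; this is stochastic dominance. We use Ville's inequality: a non-negative supermartingale that starts at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

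\begin{definition}[Certificate]
A \emph{certificate} for a policy $\sigma$ under $\bU$ is a map $V$ from the nodes of $\sigma$ to $[0,1]$ such that
\begin{enumerate}
\item[(C1)] $V(\ell)\le f(\ell)$ at every leaf $\ell$;
\item[(C2)] $V(h,x)$ is non-decreasing in $x$ at every internal node $h$;
\item[(C3)] $V(h)\le\E_{x\sim\bU_{i(h)}}V(h,x)$ at every internal node $h$.
\end{enumerate}
Its \emph{value} is $V(\rt)$.
\end{definition}

\begin{lemma}\label{lem:cert}
The smallest expected reward of $\sigma$ over environments with floor $\bU$ equals the largest value of a certificate for $\sigma$ under $\bU$. Hence a problem is robustly monotone if and only if, for every $\bU$, some policy has a certificate of value $\OPT(\bU)$.
\end{lemma}
\begin{proof}
By (C2) and (C3), a certificate is a submartingale along the execution in any environment with floor $\bU$. By (C1), the expected reward is at least its value.

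Conversely, let $W=f$ at the leaves and $W(h)=\E_{y\sim\bU_{i(h)}}\min_{x\ge y}W(h,x)$ at internal nodes. The environment that draws $y$ and returns a minimizing $x$ holds $\sigma$ to $W(\rt)$. Put $V(\rt)=W(\rt)$ and $V(h,y)=\min_{x\ge y}W(h,x)$. Then $V\le W$ and $\E_yV(h,y)=W(h)$, so $V$ is a certificate.
\end{proof}

For a certificate $V$, write $\nabla_j(h)=V(h,j)-V(h,j-1)$. These numbers are non-negative, and $\sum_j\nabla_j(h)\le1$. Let $\sigma_\bx$ be the set of internal nodes visited on the outcome vector $\bx$.

\begin{lemma}\label{lem:perturb}
If $V$ is a certificate for $\sigma$ under $\bU$, then for every product distribution $\bP$,
\begin{equation}\label{eq:perturb}
f(\sigma|\bP)\ \ge\ V(\rt)+\E_{\bx\sim\bP}\sum_{h\in\sigma_\bx}\sum_{j=1}^{k-1}\nabla_j(h)\big(\bP[i(h),j]-\bU[i(h),j]\big).
\end{equation}
Consequently, in a robustly monotone problem, if $\xi\ge0$ and $\bP[c]\ge\bU[c]-\xi$ for all $c$, then $\OPT(\bP)\ge\OPT(\bU)-n\xi$. In particular, $\OPT$ is monotone.
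\end{lemma}
\begin{proof}
Given that $h$ is reached, the expected change of $V$ in the next step is $\E_{\bP_{i(h)}}V(h,\cdot)-V(h)$. By (C3) this is at least $\E_{\bP_{i(h)}}V(h,\cdot)-\E_{\bU_{i(h)}}V(h,\cdot)$, which is the inner sum in \eqref{eq:perturb}. Add these changes along the path and use (C1). For the consequence, take a certificate of value $\OPT(\bU)$.
\end{proof}

\section{The Online Framework}\label{sec:framework}

In this section the problem is robustly monotone, and we have a \emph{certified $\alpha$-approximation algorithm}. Given $\bE$, it returns a policy and a procedure that evaluates a certificate for this policy under $\bE$, of value at least $\alpha\,\OPT(\bE)-1/T$. We construct such algorithms in \S\ref{sec:certify}.

For a vector $q$ indexed by coordinates, with entries at most $1$, let $\Dist(q)$ be the product distribution with tails
\[
\Dist(q)[i,j]=\max\{0,\ q_{i,j},\ q_{i,j+1},\dots,q_{i,k-1}\}.
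\]
If $j\ge1$ is in the support of item $i$, then the tail drops between $j$ and $j+1$, and so
\begin{equation}\label{eq:support}
\Dist(q)[i,j]=q_{i,j}>0 .
\end{equation}
For such $j$, let $j^-$ be the largest support point below $j$, or $0$ if there is none.

The algorithm has a learning rate $\eta\in(0,1/5]$, fixed in \S\ref{sec:complete}. It also uses
\[
\gamma=\frac1{50L},\qquad \xi=\frac1{2nT},\qquad \omega(\rho)=\min\Big\{\rho,\frac1{nk}\Big\}+\frac\rho n,\qquad \Psi(v)=v-2\eta\,v(1-v).
\]
The function $\omega$ is increasing and subadditive on $[0,\infty)$, with $\omega(\rho)\le2\rho$. The function $\Psi$ is an increasing map of $[0,1]$ onto itself. Each coordinate $c$ has a cap $u_c$, an \emph{anchor} $a_c$ and a score $S_c$.

\begin{algorithm}[h]
\caption{Online-to-offline framework with undershooting}\label{alg:main}
\begin{algorithmic}[1]
\State set $u_c\gets1$ for every coordinate $c$.
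\For{$t=1,\dots,T$}
\State if $t\in\{1,2,4,\dots\}$, start a new \emph{epoch}: set $a_c\gets u_c$ and $S_c\gets0$ for all $c$.
\State set $d_c\gets\frac12\big(\gamma\,\omega(a_c-u_c)+\xi\big)$ and $q_c\gets u_c-2d_c$ for all $c$.
\State obtain a policy $\sigma^t$ and a certificate $V^t$ for $\bE^t=\Dist(q)$, and run $\sigma^t$.
\For{each internal node $h$ visited, with item $i$ and outcome $x$}
\For{each $j\ge1$ in the support of $\bE^t_i$}
\State let $c=(i,j)$ and $w=\Psi(V^t(h,j))-\Psi(V^t(h,j^-))$.
\State add $\ w\,(q_c-\one[x\ge j])-\eta\,w^2q_c(1-q_c)\ $ to $S_c$.\label{step:score}
\EndFor
\EndFor
\State for each $c$ with $S_c\ge L/\max\{\eta,d_c\}$, set $u_c\gets u_c-d_c$ and $S_c\gets0$.\label{step:lower}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:framework}
For a suitable $\eta$, Algorithm~\ref{alg:main} has $\alpha$-regret $O(L^4B)$ against any floor, with probability at least $1-\delta/2$.
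\end{theorem}

Fix an environment with floor $\bD$. Let $Z^t$ be the total amount added to the scores in Step~\ref{step:score} during period $t$. The proof rests on four lemmas, of which only the first involves probability.

\begin{lemma}\label{lem:caps}
With probability at least $1-\delta/2$, we have $u_c\ge\bD[c]$ for all $c$ at all times.
\end{lemma}

\begin{lemma}\label{lem:total}
On every sample path, $\sum_{t=1}^TZ^t=O\big(L^4nk\cdot\min\{n/\eta,\ 1/\eta+n^2k\}\big)$.
\end{lemma}

\begin{lemma}[Pathwise stability]\label{lem:stable}
On every sample path, $V^t(\rt)-f^t\le Z^t+\eta/2$ for all $t$.
\end{lemma}

\begin{lemma}[Extrapolation]\label{lem:extra}
Consider a robustly monotone problem. Let $\bU\preceq\bA$ and $\bE$ be product distributions with $\bE[c]\ge\bU[c]-\gamma\,\omega(\bA[c]-\bU[c])-\xi$ for all $c$. Then
\[
\OPT(\bE)\ \ge\ \OPT(\bU)-\tfrac12\big(\OPT(\bA)-\OPT(\bU)\big)-\tfrac1T .
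\]
\end{lemma}

\subsection{Completing the Proof of Theorem~\ref{thm:framework}}\label{sec:complete}

Assume the event of Lemma~\ref{lem:caps}. Let $\bU^t=\Dist(u)$ for the caps $u$ at the start of period $t$. Caps only decrease, so $\bD\preceq\bU^{t+1}\preceq\bU^t$. Hence the \emph{surplus}
\[
s_t=\OPT(\bU^t)-\OPT(\bD)
\]
is non-negative and non-increasing in $t$.

\paragraph{Optimism on average.} Let period $t$ lie in the epoch that starts at time $\tau$, so that $\Dist(a)=\bU^\tau$. Fix a coordinate $c=(i,j)$. Choose $c'=(i,j')$ with $j'\ge j$ and $u_{c'}=\bU^t[c]$. Since $a_{c'}\le\bU^\tau[c]$,
\[
\bE^t[c]\ \ge\ q_{c'}\ =\ u_{c'}-\gamma\,\omega(a_{c'}-u_{c'})-\xi\ \ge\ \bU^t[c]-\gamma\,\omega(\bU^\tau[c]-\bU^t[c])-\xi .
\]
Lemma~\ref{lem:extra} therefore gives
\[
\OPT(\bE^t)-\OPT(\bD)\ \ge\ s_t-\tfrac12(s_\tau-s_t)-\tfrac1T .
\]
The term $\frac12(s_\tau-s_t)$ vanishes in the first epoch, which consists of $t=1$. An epoch with $\tau\ge2$ has at most $\tau$ periods, so in it these terms add up to at most
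\[
\frac\tau2\,s_\tau\ \le\ \sum_{t=\tau/2}^{\tau-1}s_t .
\]
This is the total surplus of the preceding epoch. Summing over all epochs yields
\begin{equation}\label{eq:average}
\sum_{t=1}^T\OPT(\bE^t)\ \ge\ T\cdot\OPT(\bD)-1 .
\end{equation}

\paragraph{Bounding the regret.} By \eqref{eq:average} and the offline guarantee, $\sum_tV^t(\rt)\ge\alpha T\cdot\OPT(\bD)-\alpha-1$. Lemmas~\ref{lem:stable} and~\ref{lem:total} now give
\[
\alpha\text{-}R(T)\ \le\ \alpha+1+\frac{\eta T}2+O\Big(L^4\min\Big\{\frac{n^2k}\eta,\ \frac{nk}\eta+n^3k^2\Big\}\Big).
\]
We may assume $B\le T$, since the regret never exceeds $T$. Take $\eta=\frac n5\sqrt{k/T}$ if $B=n\sqrt{kT}$, and $\eta=\frac15\sqrt{nk/T}$ otherwise. In both cases $\eta\le1/5$ and the bound is $O(L^4B)$. \qed

\begin{proof}[Proof of Theorem~\ref{thm:char}]
In a robustly monotone problem, the recursion in Lemma~\ref{lem:cert} and a search over policies give a certified algorithm with $\alpha=1$, so Theorem~\ref{thm:framework} applies. Otherwise, since there are finitely many policies, there are $\bD$ and $\epsilon>0$ such that the environment in the proof of Lemma~\ref{lem:cert} holds every policy to at most $\OPT(\bD)-\epsilon$.
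\end{proof}

\subsection{Proving the Stability Lemma}

Drop the superscript $t$. Consider a visited node $h$ with item $i$ and outcome $x$. Let $Y\sim\bE_i$, let $J$ be the set of non-zero support points of $Y$, and let $w_j$ be the weight used for $j\in J$. By (C2), $w_j\ge0$. Define
\[
\psi(y)=\Psi(V(h,y)),\qquad \phi(y)=\psi(0)+\sum_{j\in J}w_j\one[y\ge j].
\]
Then $\phi(y)$ is the value of $\psi$ at the largest point of $J\cup\{0\}$ that is at most $y$. So $\phi\le\psi$, and $\phi(Y)=\psi(Y)$ almost surely. By \eqref{eq:support},
\[
\sum_{j\in J}w_j\big(q_{i,j}-\one[x\ge j]\big)=\E\phi(Y)-\phi(x)\ \ge\ \E\psi(Y)-\psi(x).
\]
The indicators $\one[Y\ge j]$ have non-negative covariances. Also, $\Psi$ is $(1+2\eta)$-Lipschitz, and $(1+2\eta)^2\le2$. Hence
\[
\sum_{j\in J}w_j^2\,q_{i,j}(1-q_{i,j})\ \le\ \Var\phi(Y)\ =\ \Var\psi(Y)\ \le\ 2\Var V(h,Y).
\]
Since $\Psi$ is quadratic and increasing, (C3) gives
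\[
\E\psi(Y)=\Psi(\E V(h,Y))+2\eta\Var V(h,Y)\ \ge\ \Psi(V(h))+2\eta\Var V(h,Y).
\]
When we combine the three displays, the variance terms cancel. So the total added to the scores at $h$ is at least $\Psi(V(h))-\Psi(V(h,x))$. These bounds telescope along the path to the final leaf $\ell$. Using $v-\eta/2\le\Psi(v)\le v$ and (C1),
\[
Z\ \ge\ \Psi(V(\rt))-\Psi(V(\ell))\ \ge\ V(\rt)-\eta/2-f(\ell).
\]
This proves Lemma~\ref{lem:stable}. \qed

\subsection{Proving the Extrapolation Lemma}

We perturb $\bU$ upward and downward along the same direction. The upward perturbation stays below $\bA$, and we show that it gains at least twice what the downward one loses. Some outcomes may have tiny or zero probability under $\bU$, so the likelihood ratios are not close to $1$. However, we need only a lower bound on the first ratio and an upper bound on the second. The function $\omega$ is chosen to give both.

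\paragraph{The two perturbations.} Fix an item $i$. For $0\le j\le k$, write $U_j=\bU[i,j]$ and $\rho_j=\bA[i,j]-\bU[i,j]\ge0$, where $U_0=1$, $U_k=0$ and $\rho_0=\rho_k=0$. Let $m_x=U_x-U_{x+1}$ be the probability of outcome $x$ under $\bU_i$. The tails of $\bA$ are non-increasing, so $\rho_{x+1}\le\rho_x+m_x$. By monotonicity and subadditivity of $\omega$,
\begin{equation}\label{eq:onesided}
\omega(\rho_{x+1})-\omega(\rho_x)\ \le\ \omega(m_x).
\end{equation}

Let $\kappa=1/(8L)$, and let $\bU^+_i$ have tails $U_j+\kappa\,\omega(\rho_j)$. By \eqref{eq:onesided}, it gives outcome $x$ mass at least $m_x-\kappa\,\omega(m_x)\ge0$, so it is a distribution. Since $\kappa\,\omega(\rho_j)\le\rho_j$, we have $\bU^+\preceq\bA$.

Let $b_j=U_j-\gamma\,\omega(\rho_j)$, and let $\bU^-_i$ have tails $\max_{j\le j'\le k}b_{j'}$. This is a distribution because $b_0=1$, $b_k=0$ and all $b_j\le1$. It gives outcome $x$ mass at most $\max\{0,b_x-b_{x+1}\}$, which by \eqref{eq:onesided} is at most $m_x+\gamma\,\omega(m_x)$. In particular, its support lies in that of $\bU_i$.

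The tails of $\bE$ are non-negative and non-increasing, so the hypothesis implies $\bE[c]\ge\bU^-[c]-\xi$ for all $c$. By Lemma~\ref{lem:perturb},
\begin{equation}\label{eq:round}
\OPT(\bE)\ \ge\ \OPT(\bU^-)-\frac1{2T}.
\end{equation}

\paragraph{Bounding the likelihood ratios.} On the support of $\bU_i$, put $r_i(x)=\omega(m_x)/m_x\in[0,2]$. Let $R(\bx)=\sum_ir_i(x_i)$. We have $1-z\ge e^{-2z}$ on $[0,1/2]$ and $1+z\le e^z$. So every $\bx$ in the support of $\bU$ satisfies
\begin{equation}\label{eq:ratio}
\bU^+(\bx)\ \ge\ e^{-2\kappa R(\bx)}\,\bU(\bx),\qquad \bU^-(\bx)\ \le\ e^{\gamma R(\bx)}\,\bU(\bx).
\end{equation}
Under $\bU$ the terms of $R$ are independent, and
\[
\E r_i=\sum_x\omega(m_x)\ \le\ k\cdot\frac1{nk}+\frac1n=\frac2n .
\]
Since $e^{r/2}\le1+r$ on $[0,2]$, it follows that
\begin{equation}\label{eq:mgf}
\E_\bU\,e^{R/2}\ \le\ (1+2/n)^n\ <\ 8 .
\end{equation}

\paragraph{Comparing the gain with the loss.} By robust monotonicity, some policy $\sigma$ has a certificate under $\bU$ of value $\OPT(\bU)$. Using its increments $\nabla_j(h)$, define
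\[
G(\bx)=\sum_{h\in\sigma_\bx}\sum_{j=1}^{k-1}\nabla_j(h)\;\omega\big(\bA[i(h),j]-\bU[i(h),j]\big),\qquad g=\E_\bU\big[G\cdot\one[R\le4L]\big].
\]
We have $0\le G\le2$, because $\omega\le2/n$ on $[0,1]$. Apply \eqref{eq:perturb} with $\bP=\bU^+$. Monotonicity of $\OPT$ and \eqref{eq:ratio} give
\[
\OPT(\bA)-\OPT(\bU)\ \ge\ \kappa\,\E_{\bU^+}G\ \ge\ \frac{\kappa g}e\ \ge\ \frac g{22L}.
\]
Now apply \eqref{eq:perturb} with $\bP=\bU^-$, whose tails are at least $b_j$. When $R>4L$ we have $e^{\gamma R}\le e^{R/4}\le e^{R/2-L}$. So \eqref{eq:ratio} and \eqref{eq:mgf} give
\[
\OPT(\bU)-\OPT(\bU^-)\ \le\ \gamma\,\E_{\bU^-}G\ \le\ \gamma\,e^{4/50}g+16\gamma\,e^{-L}\ \le\ \frac g{44L}+\frac1{2T}.
\]
The last two displays and \eqref{eq:round} prove Lemma~\ref{lem:extra}. \qed

\subsection{Analyzing the Caps and Scores}\label{sec:caps}

A \emph{run} of coordinate $c$ is a maximal interval of periods in which $S_c$ is not reset. During a run, $u_c$, $d_c$ and $q_c$ are constant. By \eqref{eq:support}, the score changes only if $q_c>0$, so caps stay positive. Each period adds at most $1$ to a score, since an item is probed at most once and $w\in[0,1]$.

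\begin{proof}[Proof of Lemma~\ref{lem:caps}]
Fix $c$ and omit it from the notation. The cap can fall below $\bD[c]$ only at the end of a run in which $p:=u-d=q+d$ satisfies $p<\bD[c]$. Condition on such a run starting in a given period, and let $\theta=\max\{\eta,d\}\le1$. We claim that $e^{\theta S}$ is a supermartingale during the run.

Consider one update, so that $0<q<p<1$. The weight $w$ is fixed before the outcome is drawn, and $z=\one[x\ge j]$ has conditional mean at least $p$. The expectation of $e^{\theta w(p-z)}$ is largest when this mean equals $p$. Using $e^y\le1+y+y^2$ for $y\le1$, we get $\E\,e^{\theta w(p-z)}\le e^{\theta^2w^2p(1-p)}$. Hence the increment $\Delta$ of the score satisfies
\[
\ln\E\,e^{\theta\Delta}\ \le\ \theta w\,\big[-d+\theta w\,p(1-p)-\eta w\,q(1-q)\big].
\]
If $\theta=d$, the bracket is at most $-d+d/4$. If $\theta=\eta$, it is at most $-d+\eta wd$, because $p(1-p)-q(1-q)\le d$. Both bounds are negative, which proves the claim.

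By Ville's inequality, the score reaches $L/\theta$ with probability at most $e^{-L}$. A union bound over coordinates and starting periods gives failure probability at most $nkTe^{-L}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
The sum $\sum_tZ^t$ equals the sum of the final scores of all runs. A run with step $d$ has final score at most $L/\max\{\eta,d\}+1\le2L/\max\{\eta,d\}$.

Fix a coordinate and an epoch. Let $\rho_m$ and $d_m$ be the values of $a_c-u_c$ and $d_c$ in the $m$th run. Then $\rho_{m+1}=\rho_m+d_m$ and $\xi/2\le d_m\le1$. From the definition of $\omega$,
\[
d_{m+1}\ge\Big(1+\frac\gamma{2n}\Big)d_m\ \ \text{always},\qquad d_{m+1}\ge\Big(1+\frac\gamma2\Big)d_m\ \ \text{if }\rho_{m+1}\le\frac1{nk}.
\]
Since $\ln(2/\xi)\le L$, there are $O(nL/\gamma)=O(nL^2)$ runs. Their final scores therefore total $O(nL^3/\eta)$.

For the second bound, note that only $O(L^2)$ runs have $\rho_m\le1/(nk)$, and these contribute $O(L^3/\eta)$. The remaining runs have $d_m\ge\gamma/(2nk)$. By summing a geometric series, they contribute at most
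\[
\sum_m\frac{2L}{d_m}\ \le\ 2L\cdot\frac{2nk}\gamma\Big(1+\frac{2n}\gamma\Big)=O(n^2kL^3).
\]
The lemma follows because there are fewer than $nk$ coordinates and $O(L)$ epochs.
\end{proof}

\subsection{Minimization Problems and Other Benchmarks}\label{sec:min}

For costs in $[0,1]$ and $\alpha\ge1$, use one minus the cost as the reward. In terms of rewards, the offline guarantee reads $f(\sigma|\bE)\ge\alpha\,\OPT(\bE)-(\alpha-1)$. This is an increasing affine function of $\OPT(\bE)$, so \eqref{eq:average} applies as before. The total cost is at most $\alpha T$ times the optimal cost under $\bD$, plus $O(L^4B+\alpha)$.

The proof of \eqref{eq:average} uses only the caps. So \eqref{eq:average} holds for the optimal value of \emph{every} robustly monotone problem on the same items. An example is the prophet's problem of probing all items and then taking the best feasible set. Offline guarantees relative to the prophet are therefore preserved as well.

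\section{Handling Arbitrary Approximation Algorithms}\label{sec:certify}

An approximately optimal policy may do worse after a better outcome, and the adversary can exploit this. Free disposal lets us repair the policy without looking inside the algorithm that produced it.

\begin{lemma}\label{lem:repair}
Suppose that the problem has free disposal. Given an efficient policy $\sigma$, a product distribution $\bE$ and $\epsilon,\delta'>0$, one can construct a feasible policy and a map $V$ from its nodes to $[0,1]$ with the following properties. The map always satisfies (C2). With probability at least $1-\delta'$, it is a certificate under $\bE$ of value at least $f(\sigma|\bE)-\epsilon$. The policy and the map can be evaluated in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta')$. Moreover, the problem is robustly monotone.
\end{lemma}
\begin{proof}
Let $v(h)$ be the expected reward of $\sigma$ from node $h$ under $\bE$, and let $\zeta=\epsilon/(2n+1)$. Draw $O(\zeta^{-2}(n\log k+\log(1/\delta')))$ vectors from $\bE$, once. Let $\hat v(h)$ be the average reward when $\sigma$ is continued from $h$ on these vectors. It can be computed on demand, is exact at leaves, and depends only on the subtree at $h$. The tree has at most $2k^n$ nodes. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ we have $|\hat v-v|\le\zeta$ at all of them.

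Let $\pi_h(x)$ be the smallest maximizer of $\hat v(h,y)$ over $y\le x$. This map is non-decreasing, so $\sigma^\pi$ is feasible. To a node of $\sigma^\pi$ that simulates a node $h$ of depth $m$, assign the value
\[
V=\max\{0,\ \hat v(h)-2(n-m)\zeta\}.
\]
Free disposal gives (C1), and the choice of $\pi_h$ gives (C2). When the estimates are accurate, (C3) follows from
\[
\E_x\,\hat v(h,\pi_h(x))\ \ge\ \E_x\,\hat v(h,x)\ \ge\ v(h)-\zeta\ \ge\ \hat v(h)-2\zeta ,
\]
and the value at the root is at least $f(\sigma|\bE)-(2n+1)\zeta$. If a probe is omitted, merge the node with its identical children and keep its own value. By (C3) this value is at most theirs, so the conditions are preserved.

Finally, apply the construction to an optimal policy, with $\hat v=v$ and $\zeta=0$. This gives a certificate of value $\OPT(\bE)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each period, apply Lemma~\ref{lem:repair} to the output of the approximation algorithm, with $\epsilon=1/T$ and $\delta'=\delta/(4T)$. All the certificates are valid with probability at least $1-\delta/4$. Lemma~\ref{lem:caps} uses only (C2), which always holds. The result now follows from the proof of Theorem~\ref{thm:framework}.

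If the approximation algorithm or its policy is randomized, fix fresh coins for both at the start of each period. The value of the resulting policy under $\bE^t$ has conditional mean at least $\alpha\,\OPT(\bE^t)$. By Azuma's inequality, this adds $O(\sqrt{TL})$ to the regret, except with probability $\delta/4$.
\end{proof}

\section{Censored and Binary Feedback}\label{sec:feedback}

Suppose that each node of a policy partitions $K$ into intervals, and that a probe reveals only the interval containing the outcome. As in \cite{AGNZ}, the continuation and the reward depend only on what is revealed. Censored feedback uses the intervals $\{0\},\dots,\{j-1\},\{j,\dots,k-1\}$, and binary feedback uses two intervals.

\begin{corollary}
The bounds of Theorems~\ref{thm:main} and~\ref{thm:framework} hold under interval feedback.
\end{corollary}
\begin{proof}
Report to Algorithm~\ref{alg:main} the largest element of the revealed interval. This changes neither the execution nor the reward. The reported outcome is at least the true one, so the reports form an environment that retains every floor of the original.
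\end{proof}

\section{Applications}\label{sec:apps}

Table~\ref{tab:apps} lists the main problems covered. The approximation factors are those used in \cite{AGNZ}, where references can be found. Any better algorithm may be substituted. In each case the $\alpha$-regret is $\Ot(B)$ times the range of the objective.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Application & $\alpha$ & Outcomes & Feedback\\
\hline
Prophet inequality, Pandora's box & $1$ & $k$ & semi-bandit\\
Matroid prophet inequality & $1/2$ & $k$ & semi-bandit\\
Submodular maximization (matroid) & $1-1/e-\epsilon$ & $2$ & semi-bandit\\
Stochastic knapsack & $1/2-\epsilon$ & $k$ & semi-bandit\\
Series testing & $1$ & $2$ & semi-bandit\\
Covering knapsack & $3$ & $k$ & semi-bandit\\
Submodular cover with target $Q$ & $1+\ln Q$ & $2$ & semi-bandit\\
Weighted stochastic matching & $0.382$ & $2$ & semi-bandit\\
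Posted pricing (matroid) & $1-1/e$ & $k$ & binary\\
Revenue management with $C$ seats & $1$ & $C+1$ & censored\\
\hline
\end{tabular}
\caption{Problems that can be learned against any floor.}\label{tab:apps}
\end{table}

\subsection{Verifying the Hypotheses}

\paragraph{Selection problems.} In prophet inequalities, Pandora's box, their constrained variants and monotone submodular maximization, feasibility does not depend on the outcomes. For fixed actions the reward is non-decreasing in the outcomes. Free disposal follows.

\paragraph{Packing and covering.} For knapsack and orienteering, smaller sizes are more favorable. A policy that overstates sizes has at least the simulated budget left at all times, so it collects every simulated reward. For covering knapsack, $Q$-TSP and submodular cover, we allow a policy to continue after reaching its target, which does not change $\OPT$. A policy that understates its progress then remains feasible and pays the simulated cost. Series testing is the covering problem in which a failed component is the favorable outcome.

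\paragraph{Matching and probing.} A probed edge that is present must be matched, so it cannot be discarded afterwards. But for binary outcomes $\pi_h$ is either the identity or zero, and in the second case the probe is omitted. This is feasible because the constraints are downward closed.

\paragraph{Posted pricing.} If node $h$ offers the $j$th price, then $\{x:\pi_h(x)\ge j\}$ is either empty or of the form $\{x\ge j'\}$ with $j'\ge j$. So $\sigma^\pi$ either skips the buyer or offers a price that is at least as high.

\paragraph{Revenue management.} Here we apply Theorem~\ref{thm:framework} directly. Let $V$ be the revenue collected so far plus the optimal revenue-to-go under $\bE$, scaled to $[0,1]$. Conditions (C1) and (C3) hold with equality. The optimal policy offers a seat only if the fare is at least the marginal value of that seat~\cite[Theorem~1.6]{GT}. So extra demand never lowers $V$, which is (C2). The dynamic program is therefore a certified exact algorithm, and the problem is robustly monotone.

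\subsection{Environments}

\paragraph{Surges and unreliable items.} If each outcome is a fresh baseline draw plus a non-negative surge that does not anticipate later draws, then the baseline distribution is a floor. If an unknown set of items gives fresh draws and the remaining items are arbitrary, take the floor to be zero on the latter. In Pandora's box, the learner then matches the optimal search over the reliable boxes, however many unreliable ones there are.

\paragraph{Weak dependence.} When the laws are also bounded from above, the floor benchmark gives a guarantee against every strategy.

\begin{corollary}
Consider stochastic matching or monotone submodular maximization. Suppose that the conditional probability of item $i$ being active always lies in $[\beta p_i,p_i]$, for unknown $\beta$ and $p$. With probability at least $1-\delta$, the learner earns at least $\alpha\beta$ times the expected total reward of any strategy, even one that knows the environment, minus $O(L^4B)$.
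\end{corollary}
\begin{proof}
Identify a vector of means with its product distribution. Since $\beta p$ is a floor, it suffices to prove two claims.

First, no policy earns more than $\OPT(p)$ in expectation in any period. Given the past, let $r_h\le p_{i(h)}$ be the probability of an active outcome at node $h$. Run the policy on independent items with means $p$. At $h$, with probability $1-r_h/p_{i(h)}$, skip the probe and follow the inactive branch. This feasible randomized policy reproduces the law of the path and earns at least the same reward.

Second, $\OPT(\beta p)\ge\beta\,\OPT(p)$. Run the optimal policy for $p$ on items with means $\beta p$, and treat an inactive item as active with the probability that makes its apparent mean $p_i$. Given the apparent outcomes, each apparently active item is active independently with probability $\beta$. Such sampling retains in expectation at least a $\beta$ fraction of a non-negative monotone submodular function, and in particular of the weight of a matching.
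\end{proof}

\paragraph{Occasional violations.} Suppose that for each item, at most $M$ of the laws picked fail to dominate $\bD_i$, where $M$ is known. Add $M$ to the threshold in Step~\ref{step:lower}. The proof of Lemma~\ref{lem:caps} applies to the score with these probes left out, and they contribute at most $M$ to it. There are $O(n^2kL^3)$ runs in total, so the regret increases by $O(n^2kL^3M)$.

\section{Conclusion}

For problems with free disposal and finite supports, independence and stationarity can be replaced by stochastic dominance over an unknown product distribution. The offline approximation ratio is preserved, and the regret is optimal up to logarithms for large $T$. We leave two questions open.

\paragraph{Short horizons.} For $T<n^5k^3$ our upper and lower bounds do not match. We do not know how far the additive term $n^3k^2$ can be reduced.

\paragraph{Real-valued outcomes.} Theorem~\ref{thm:lower}(d) rules out a general result. For prophet inequality and Pandora's box with values in $[0,1]$, rounding down to multiples of $1/k$ costs at most $1/k$ per period, so Theorem~\ref{thm:main} gives regret $\Ot((nT)^{2/3})$ for normalized rewards. Our analysis does not give $\sqrt T$ regret here, and it would be interesting to find a natural class of real-valued problems for which that rate holds.

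\appendix
\section{Lower Bounds}\label{app:lower}

In the four constructions for Theorem~\ref{thm:lower}, feasibility does not depend on the outcomes and rewards are non-decreasing in them, so free disposal holds. We use Pinsker's inequality, and the fact that Bernoulli laws with means $a,b\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(a-b)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\theta_j=3/4-j/(2k)$. There is one policy for each of the $N=n(k-1)\ge2$ coordinates. Policy $(i,j)$ probes item $i$ and earns $(\one[x_i\ge j]+1-\theta_j)/2$. When it is played, the environment draws $y\sim\bD_i$ and returns $k-1$ if $y\ge j$, and $j-1$ otherwise. So the learner sees one bit, and we can follow the bandit lower bound of \cite{ACFS}.

Let $\bD^0$ have tails $\theta_j$ for every item. Some policy $c$ is played at most $T/N$ times in expectation under $\bD^0$. Obtain $\bD$ by raising the tail at $c$ by $\epsilon=\frac18\sqrt{N/T}$. This is a distribution, because $T\ge nk^3$ gives $\epsilon\le1/(2k)$. The KL divergence between the two transcripts is at most $\frac TN\cdot\frac{16}3\epsilon^2=\frac1{12}$, so their total variation distance is below $1/4$. Under $\bD$, policy $c$ is therefore played at most $3T/4$ times in expectation. Every other policy loses $\epsilon/2$, so the regret is at least $\epsilon T/8$.
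\end{proof}

Call a learner \emph{optimistic} if in each period it picks a product distribution $\bE^t$ and acts at every node so as to maximize the expected reward under $\bE^t$, where $\Pr[\bD\preceq\bE^t\text{ for all }t]\ge0.9$ for every environment and floor $\bD$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $T=J^3$ with $J=2^m$. A policy first probes $m$ bits, which encode a number $j\in\{0,\dots,J-1\}$. It then either stops and earns $1/2$, or probes one more bit $z$ and earns $(z+1-\theta_j)/2$, where $\theta_j=3/4-j/(2J)$. The all-zero floor has optimal value $1/2$.

The environment has $J$ phases of $J^2$ periods. In phase $j$, the bits encode $j$, and $z$ is drawn independently with mean $p_j=\theta_j-1/(4J)$. Each probe of $z$ thus loses $1/(8J)$ in expectation, and no action gains.

For $j\ge1$, consider the alternative environment in which the mean of $z$ stays at $p_{j-1}$ from phase $j-1$ onward. It has a floor in which $z$ has mean $p_{j-1}>\theta_j$. There, an optimistic learner probes $z$ throughout phase $j$ with probability at least $0.9$. Up to the end of phase $j$, the two transcripts have KL divergence at most $J^2\cdot\frac{16}3\cdot\frac1{4J^2}=\frac43$, and hence total variation distance below $0.82$. So in the original environment the same event has probability at least $0.08$. The regret is at least $0.08\,(J-1)J^2/(8J)=\Omega(T^{2/3})$.
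\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $n=16m$ with $m\ge4$, and let $T\le2^{m-1}$. A policy commits to a set $S$ of $m$ bits, probes them, and earns their product. Let $H$ be a uniformly random set of $m$ items. Under the floor, the bits in $H$ have mean $1-2/m$ and the others are zero. So $\OPT=(1-2/m)^m\ge1/16$.

If $s=|S\cap H|$ exceeds $m/2$, the adversary changes nothing. Otherwise it raises all bits of $S$ except for one zero, chosen as follows. The draw has a zero in $S\cap H$ with probability at least $1-e^{-2s/m}\ge s/m$. Using an independent coin, the adversary selects a sub-event of probability exactly $s/m$, and on it keeps a uniformly random zero in $S\cap H$. Outside this sub-event it keeps a uniformly random element of $S\setminus H$. By symmetry, the remaining zero is uniform in $S$.

So the reward is zero and the feedback is independent of $H$ until the learner first plays a set with $|S\cap H|>m/2$. A fixed set has this property with probability at most $2^m16^{-m/2}=2^{-m}$. By a union bound, the learner ever plays such a set with probability at most $1/2$. Its expected regret is at least $T\cdot\OPT/2\ge T/32$.
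\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(d)]
Policy $a\in[0,1]$ earns $\one[x_1\ge a,\ x_2\ge1-a]$. The floor is the point mass at $(a^*,1-a^*)$ for a uniformly random $a^*$, so $\OPT=1$. Fix an enumeration of the rationals. If $a>a^*$, the environment returns the first rational in $[a^*,a)$ as $x_1$, together with $x_2=1$. It acts symmetrically if $a<a^*$, and returns $(1,1)$ if $a=a^*$. All observations are rational, so for fixed coins the learner can only ever play countably many policies. Almost surely $a^*$ is not among them, and the learner earns nothing.
\end{proof}

\paragraph{Monotonicity of $\OPT$ is not enough.} Take two bits with means $p_1,p_2$, and three policies with rewards $(1+(x_1\oplus x_2))/4$, $x_1$ and $x_2$. If $p_2\le1/2$, all three expected rewards are non-decreasing in $p_1$. If $p_2\ge1/2$, then $\OPT=\max\{p_1,p_2\}$. By symmetry, $\OPT$ is monotone in both means. At $p_1=p_2=1/4$ it equals $11/32$. An environment that returns $(1,1)$ to the first policy, and otherwise draws from this floor, holds every policy to $1/4$. So the problem is not robustly monotone.

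\end{document}
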